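# Empirical Likelihood over Decentralized Networks after Finitely Many Iterations: Mixing Times and Echoes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du and Wang (2024) compute the empirical log-likelihood ratio over a network of $K$ nodes by two ADMM algorithms. They obtain a chi-squared limit by sending the number of iterations to infinity before the sample size. This article asks at which iterations Wilks' theorem holds. We assume eight moments, zero initial values, a large fusion penalty, and a local sample size $n$ that exceeds $K$ by a polynomial factor. For the bounds from below and the results on the torus, $n$ must exceed $K^2$ in the same sense. Unequal degrees cost a further factor. After an explicit burn-in, Wilks' theorem holds if and only if a heat trace of the graph Laplacian vanishes, and stopping earlier inflates the size of the test. With bounded degrees and the recommended tuning, the number of iterations needed has the order $\tau$ of the average $L^2$ mixing time. This is $\log K$ on an expander, but at least of order $K$ on each of its spanning trees. Retuning reduces the number to $O(\sqrt{\tau\log K})$. For one estimating equation on the $q\times q$ torus this order cannot be improved, because validity is not monotone in the number of iterations. With a tuning parameter of order $nq$, the test is valid at most iterations beyond order $q\log\log q$. Yet until order $q\log q$, its size returns to one at times given by the lengths of the closed geodesics.

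## 1. Introduction

When data are held by machines that communicate only with their neighbours, a statistic has to be computed iteratively, and every iteration costs a round of communication. An inferential procedure for this setting is therefore incomplete until one knows when to stop it. For empirical likelihood (Owen, 1990; Qin and Lawless, 1994), stopping is acceptable once the chi-squared calibration is valid.

Du and Wang (2024) give each node its own Lagrange multiplier and tie neighbouring multipliers together by a fused lasso penalty. They solve the resulting problem with two ADMM algorithms, the pairwise copy method (PCM) and the modified approximation objective method (MAOM). Their Wilks theorem concerns the limit of infinitely many iterations. They recommend the tuning parameter $\rho=n$, suggest pruning the network to a spanning tree, and regard the performance as insensitive to the topology. The distribution of the statistic at a finite iteration is not studied.

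Several related results are available. With a central machine, Wang, Du and Sheng (2024) show that $\lfloor\log K/\log n\rfloor+1$ rounds suffice. Gu and Chen (2024) give sufficient conditions for inference from decentralized stochastic gradient methods. For decentralized ADMM, Shi et al. (2014) prove linear convergence, and Mokhtari et al. (2016) treat a version with one Newton step. Iutzeler et al. (2016), França and Bento (2017) and Ma, Li and Giannakis (2019) identify asymptotic rates and study their dependence on $\rho$ and on the graph.

Such rates describe the slowest mode of the error. They bound the number of iterations needed for inference from above, but they do not determine it. The main difficulty is that a node's loss is not stationary at the pooled multiplier. Each of the roughly $K$ modes of the error therefore enters the statistic at first order, and the modes can add up or cancel.

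In this article, we approximate the whole trajectory of the statistic by an explicit Gaussian quadratic form. Assumptions 1–4 below bound $K$ by a power of $n$ and confine $\rho/n$ to a polynomial range. Under them, we prove a necessary and sufficient heat trace condition for Wilks' theorem after a burn-in. Under the stronger growth condition in Assumption 4′, we find the exact order of the number of iterations on every connected network, for all $\rho$ below an explicit level. We then show on the torus that no choice of $\rho$ does better in order than this level. In particular, the $\rho$ that optimizes the asymptotic convergence rate is suboptimal for inference. We also show that a Lagrange multiplier statistic, computed from the same iterates, halves the time in the heat trace condition and has no echoes on the torus.

Some of the ideas are borrowed. The treatment of the slow modes follows the theory of overdamped quadratic pencils (Duffin, 1955). A link between accelerated gossip and wave equations appears in Berthier and Li (2022). That a wave trace is singular at the lengths of closed geodesics is classical (Chazarain, 1974; Duistermaat and Guillemin, 1975). To our knowledge, the consequences for the null distribution of a test are new.

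Section 2 gives the Gaussian approximation and the heat trace condition. Section 3 studies the number of iterations, the choice of $\rho$, spanning trees and echoes. Section 4 discusses the limits of the results. All proofs are in the Appendix.

## 2. Methodology and Asymptotic Properties

Node $i=1,\ldots,K$ holds $n$ observations. All $N=Kn$ observations are independent and identically distributed. Write $g_{ij}=g(X_{i,j};\theta_0)\in\mathbb R^r$ for the estimating function at the true parameter, so that $\mathrm E g_{ij}=0$. Put

$$\ell_i(\lambda)=-2\sum_{j=1}^n\log(1+\lambda^\top g_{ij}),\qquad \mathcal L(\Lambda)=\sum_{i=1}^K\ell_i(\lambda_i).$$

Let $\mathbf A$ be the oriented incidence matrix of the network. The Laplacian $\mathbf L=\mathbf A^\top\mathbf A$ has eigenvalues $0=\mu_1\le\mu_2\le\cdots\le\mu_K$. Node $i$ has degree $|\mathcal N_i|$. The smallest and largest degrees are $\delta$ and $\Delta$, and $R=\Delta/\delta$. Kronecker products with $\mathbf I_r$ are suppressed.

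PCM and MAOM minimize $\mathcal L(\Lambda)+\eta_n\sum_e\|(\mathbf A\Lambda)_e\|$. Both can be written in the primal–dual form of Chambolle and Pock (2011):

$$
\begin{aligned}
&\nabla\mathcal L^{(t)}(\Lambda^{t+1})+\mathbf D_0(\Lambda^{t+1}-\Lambda^t)+\mathbf A^\top y^t=0,\\
&y^{t+1}=\operatorname{Proj}\{y^t+\bar\rho\,\mathbf A(2\Lambda^{t+1}-\Lambda^t)\}.
\end{aligned}\tag{1}
$$

Here $\mathbf D_0=\operatorname{diag}(2\bar\rho|\mathcal N_i|+\iota)$, and $\operatorname{Proj}$ projects each edge component onto the ball of radius $\eta_n$.

- For PCM, $\mathcal L^{(t)}=\mathcal L$, $\bar\rho=\rho/2$ and $\iota=0$. In the notation of Du and Wang (2024), substitute $y^t_{ii'}=v^{(t)}_{i,i'}+\rho(\lambda_i^{(t)}-c^{(t+1)}_{i,i'})$.
- For MAOM, $\mathcal L^{(t)}$ is the second-order Taylor polynomial of $\mathcal L$ at $\Lambda^t$, $\bar\rho=\rho$ and $\iota=1$. Substitute $y^t=T^{(t)}+\rho(\mathbf A\Lambda^{(t)}-Z^{(t+1)})$.

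All results apply to both algorithms. We study

$$W_t=-\sum_{i=1}^K\ell_i(\lambda_i^t),\qquad Q_t=\sum_{i=1}^K\sum_{j=1}^n(g_{ij}^\top\lambda_i^t)^2 .$$

The first is the statistic of Du and Wang (2024), stopped at iteration $t$. The second is a Lagrange multiplier statistic in the sense of Imbens, Spady and Johnson (1998). An undefined statistic is set to $\infty$. Using the pseudo-logarithm in place of the logarithm changes none of the results.

Limits are taken as $n\to\infty$. The network, $\rho$, $\eta_n$ and $t$ may depend on $n$, but not on the data.

**Assumption 1.** The network is connected and $K\to\infty$.

**Assumption 2.** The law of $g_{ij}$ is fixed, $\mathrm E\|g_{ij}\|^8<\infty$, and $\Sigma=\mathrm E g_{ij}g_{ij}^\top$ is positive definite.

**Assumption 3.** $\Lambda^0=0$, $y^0=0$ and $\eta_n\ge N^2$. The ratio $\sigma=\rho/n$ satisfies $K^{-2}\le\sigma\le K$.

**Assumption 4.** $KR^6\le n^{1-\alpha}$ for some fixed $\alpha>0$.

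**Assumption 4′.** $K^2R^8\le n^{1-\alpha}$ for some fixed $\alpha>0$.

Assumption 3 includes the initial values, the first penalty condition and the tuning recommended by Du and Wang (2024). Assumption 4′ implies Assumption 4. Positive constants $c,C$ may change from line to line and depend only on $r$ and the law of $g_{ij}$.

Define the $Kr\times Kr$ matrices

$$\mathbf S=\frac{\bar\rho}{2n}\,\mathbf L\otimes\Sigma^{-1},\qquad \mathbf D=\frac1{2n}\,\mathbf D_0\otimes\Sigma^{-1},\qquad \mathbf M=\mathbf D-\mathbf S\succeq0 .$$

Let $\kappa_1\le\cdots\le\kappa_{Kr}$ be the eigenvalues of $\mathbf S$. Exactly $r$ of them vanish. Put $m=1+\|\mathbf D\|\asymp1+\sigma\Delta$. Starting from $\mathbf F_0=0$, define $\mathbf F_t$ by

$$\mathbf F_t+\mathbf M(\mathbf F_t-\mathbf F_{t-1})+\mathbf S\sum_{s=1}^t\mathbf F_s=\mathbf I,\qquad t\ge1,\tag{2}$$

and set $\mathbf G_t=\mathbf F_t-\mathbf F_{t-1}$ and $\mathbf B_t=2\mathbf F_t-\mathbf F_t^2$. Equation (2) is the implicit Euler scheme for a damped wave equation on the network, with mass $\mathbf M$ and stiffness $\mathbf S$.

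**Theorem 2.1.** *Suppose Assumptions 1–4 hold, and let $\beta_n=R^3(K/n)^{1/2}\log^Cn$ with $C$ large. On an enlarged probability space there is a standard normal vector $Z\in\mathbb R^{Kr}$ such that, with probability tending to one, for all $t\ge1$,*

$$|W_t-Z^\top\mathbf B_tZ|\le\beta_n\Big(1+\sum_{j\ge t/2}\|\mathbf G_jZ\|\Big),\qquad \big|Q_t^{1/2}-\|\mathbf F_tZ\|\big|\le\beta_n.\tag{3}$$

*Under Assumption 4′, $\sup_t|W_t-Z^\top\mathbf B_tZ|\to0$ in probability. In that case, for any sequence $t=t_n$, we have $W_t\overset d\to\chi^2_r$ if and only if $\operatorname{tr}\mathbf B_t^p\to r$ for $p=1,2,3,4$.*

The matrices depend on the data distribution only through $\Sigma$. After a burn-in, the condition can be read from the Laplacian spectrum. Define the heat trace

$$\Theta_t=\sum_{k>r}e^{-t\kappa_k}=\sum_{k=2}^K\operatorname{tr}\exp\Big(-\frac{t\bar\rho\mu_k}{2n}\Sigma^{-1}\Big).$$

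**Theorem 2.2.** *Suppose Assumptions 1–4 hold and $t/(m\log^2K)\to\infty$. Put $w_k=e^{-t\kappa_k}$. There are independent standard normal variables $\xi_k$ such that*

$$
\begin{aligned}
W_t&=\sum_{k\le r}\xi_k^2+\sum_{k>r}(2w_k-w_k^2)\xi_k^2+o_p(1+\Theta_t),\\
Q_t&=\sum_{k\le r}\xi_k^2+\sum_{k>r}w_k^2\xi_k^2+o_p(1+\Theta_{2t}).
\end{aligned}
$$

*Consequently, $W_t\overset d\to\chi_r^2$ if and only if $\Theta_t\to0$. If $\liminf\Theta_t>0$, the limiting size of the chi-squared test exceeds its nominal level. If $\Theta_t\to\infty$, the size tends to one. The same statements hold for $Q_t$ with $\Theta_{2t}$ in place of $\Theta_t$.*

In this regime, early stopping is anticonservative, and $Q_t$ needs half as many iterations as $W_t$. As an example, run MAOM on a ring with $r=1$, $\Sigma=1$, $\rho=n$ and $t/K^2\to s\in(0,\infty)$. Then

$$W_t\overset d\to\chi_1^2+\sum_{j\ge1}\big(2e^{-2\pi^2sj^2}-e^{-4\pi^2sj^2}\big)\chi^2_{2,j},$$

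where the chi-squared variables are independent.

## 3. The Number of Iterations

For $\epsilon\in(0,1)$, define the *Wilks time*

$$T_\epsilon=\min\Big\{T\ge1:\ \sup_x|\Pr(W_t\le x)-\Pr(\chi_r^2\le x)|\le\epsilon\ \text{ for all }t\ge T\Big\}.$$

The relevant graph parameter is

$$\tau=\max_{2\le k\le K}\frac{\log k}{\mu_k}.$$

Up to absolute constants, $\tau$ is the first time $s$ at which $\sum_{k\ge2}e^{-2s\mu_k}\le1/4$. This is the average $L^2$ mixing time of the random walk with generator $-\mathbf L$; see Boczkowski, Peres and Sousi (2018) for this notion.

### 3.1. Bounds for General Networks

**Theorem 3.1.** *Under Assumptions 1–4, for each fixed $\epsilon$ and all large $n$,*

*(a) $T_\epsilon\le C_\epsilon\{\tau/\sigma+(1+\sigma\Delta)\log K\}$.*

*There is $\epsilon_0>0$, depending only on $r$, such that under Assumption 4′, for each fixed $\epsilon\le\epsilon_0$ and all large $n$,*

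*(b) $T_\epsilon\ge cR^{-1}\{1/(\sigma\mu_2)+\sigma\Delta+\log K/\log\Delta\}$;*

*(c) $T_\epsilon\ge c\tau/\sigma$ whenever $\tau/\sigma\ge C(1+\sigma\Delta)\log K$.*

### 3.2. Selection of the Tuning Parameter and of the Network

The two terms in Theorem 3.1(a) are balanced at $\sigma_*=\{\tau/(\Delta\log K)\}^{1/2}$.

**Corollary 3.2.** *Suppose Assumptions 1–3 and 4′ hold, and fix $\epsilon\le\epsilon_0$.*

*(a) On every network, $T_\epsilon\asymp\tau/\sigma$ for $\sigma\le c\sigma_*$, and $T_\epsilon=O\{(\Delta\tau\log K)^{1/2}\}$ for $\sigma\asymp\sigma_*$.*

*(b) If the degrees are bounded and $\rho\asymp n$, then $T_\epsilon\asymp\tau$.*

*(c) On a tree with bounded degrees, $T_\epsilon$ is at least of order $K$ for $\rho\asymp n$, and at least of order $\sqrt K$ for every admissible $\rho$.*

*(d) If $\mu_2\asymp K$, then $T_\epsilon$ is at least of order $K$ for $\rho\asymp n$, whereas $T_\epsilon=O(\log K)$ for $\rho\asymp n/K$.*

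With $\rho=n$, the Wilks time is thus of order $K^2$ on a ring, $K$ on a square torus, and $\log K$ on a bounded-degree expander. Pruning such an expander to any spanning tree costs a polynomial factor, which no retuning recovers.

Part (d) covers, with probability tending to one, Erdős–Rényi graphs with a fixed edge probability. Du and Wang (2024) observe that MAOM slows down as edges are added. Part (d) shows that $\rho=n$ does cause a slowdown on dense graphs, and that reducing $\rho$ removes it.

### 3.3. Echoes on the Torus

One might suspect that the factor $\log K$ in Theorem 3.1(a) comes from a crude bound. It is in fact needed.

Let the network be the $q\times q$ nearest-neighbour torus, so that $K=q^2$ and $\tau\asymp q^2$. Take $r=1$. Then $\mathbf D=d\,\mathbf I$, where $d=(8\bar\rho+\iota)/(2n\Sigma)$. Waves travel at speed $8^{-1/2}$ edges per iteration. We call

$$\big\lceil\sqrt8\,\|v\|\big\rceil,\qquad v\in q\mathbb Z^2\setminus\{0\},$$

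the *echo times*. They are the times that a wave takes to travel along the closed geodesics.

**Theorem 3.3.** *On the torus with $r=1$, suppose Assumptions 1–3 and 4′ hold. Fix $\gamma\in(0,1/2)$.*

*(a) Let $q/\log q\le d\le q\log q$. If $t$ is an echo time and $t\le(1/2-\gamma)d\log q$, then $W_t\to\infty$ in probability.*

*(b) Let $q\le d\le2q$ and $t\ge Cq\log\log q$. Then $Q_t\overset d\to\chi_1^2$. Also $W_t\overset d\to\chi_1^2$ if either $t\ge(1/2+\gamma)d\log q$, or $t$ is at distance at least $q/\log^3q$ from every echo time. In particular, $T_\epsilon\sim\frac12d\log q$ for every fixed $\epsilon$.*

*(c) For fixed $\epsilon\le\epsilon_0$, the infimum of $T_\epsilon$ over admissible $\rho$ is of order $q\sqrt{\log q}$, which is the order of $\sqrt{\tau\log K}$.*

Part (b) excludes only $O(q/\log q)$ iterations beyond $Cq\log\log q$. A test that is already valid can therefore be ruined by running the algorithm longer.

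The asymptotic convergence rate of (2) on the torus is best for $d\asymp q$, as the roots in (14) below show. By part (a), that choice needs order $q\log q$ iterations. This is more than the optimum in part (c) by a factor $\sqrt{\log q}$.

## 4. Discussion

Under the stated growth conditions, the Wilks time has the order of a mixing time for every $\rho\le cn\sigma_*$. For larger $\rho$, the bounds in Theorem 3.1 may differ by a factor of order $R\log K$. The torus shows that the answer then depends on cancellation in a wave trace, and we have no spectral formula for its order on general graphs.

We do not treat $K\ge n$, or penalties small enough to activate the projection in (1). We count ADMM iterations only, and not the final summation of the local statistics. All results are asymptotic, and no numerical experiments are reported.

## Appendix: Proof of the Main Results

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms of a matrix, and $\|x\|_{\mathbf M}^2=x^\top\mathbf Mx$. Let $\Pi$ be the orthogonal projection onto $\ker\mathbf S$. Let $d_0$ be the smallest eigenvalue of $\mathbf D$, so that $m\le CR(1+d_0)$. We use the standard bounds $K^{-2}\le\mu_2\le\mu_K\le2\Delta$. Assumption 3 then gives $m\le CK^2$ and $\kappa_{r+1}\ge cK^{-4}$.

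By (2),

$$\sum_{t\ge1}\mathbf F_tz^{t-1}=P(1-z)^{-1},\qquad P(\omega)=\mathbf S+\omega\mathbf I+\omega^2\mathbf M.\tag{4}$$

In particular, every $\mathbf F_t$ is symmetric.

### A.1. Preliminary lemmas

**Lemma A.1.** *(a) $\|\mathbf G_1\|\le1/(1+d_0)$, and $\|\mathbf G_t\|\le1/(2+d_0)$ for $t\ge2$.*

*(b) $\sum_{s\le t}\|\mathbf F_sv\|\le t$ for every unit vector $v$.*

*(c) The block $(i,i')$ of $\mathbf F_t$ vanishes if the graph distance between $i$ and $i'$ is at least $t$.*

*Proof.* We have $\mathbf G_1=(\mathbf I+\mathbf D)^{-1}$. For $t\ge2$, differencing (2) gives $\mathbf G_t+\mathbf M(\mathbf G_t-\mathbf G_{t-1})+\mathbf S\mathbf F_t=0$. Fix a unit vector $v$ and put $\mathcal E_t=\|\mathbf G_tv\|_{\mathbf M}^2+\|\mathbf F_tv\|_{\mathbf S}^2$. Applying the equation to $v$ and multiplying by $2(\mathbf G_tv)^\top$ yields

$$\mathcal E_t+2\|\mathbf G_tv\|^2+\|\mathbf G_tv\|_{\mathbf S}^2\le\mathcal E_{t-1}.$$

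Hence

$$(2+d_0)\|\mathbf G_tv\|^2\le\mathcal E_1=v^\top\mathbf D(\mathbf I+\mathbf D)^{-2}v\le1/(2+d_0),$$

which proves (a).

For (b), apply (2) to $v$, multiply by $(\mathbf F_tv)^\top$ and sum over time. The terms containing $\mathbf M$ and $\mathbf S$ have nonnegative sums. Thus $\sum_{s\le t}\|\mathbf F_sv\|^2\le\sum_{s\le t}\|\mathbf F_sv\|$, and the Cauchy–Schwarz inequality gives (b).

Part (c) follows by induction, because the coefficient $\mathbf I+\mathbf D$ of $\mathbf F_t$ in (2) is block diagonal. ∎

**Lemma A.2.** *There are $k_0\ge r$, numbers $0=\nu_1=\cdots=\nu_r<\nu_{r+1}\le\cdots\le\nu_{k_0}\le1/(8m)$ and vectors $v_k$ such that*

$$\mathbf F_t=\sum_{k\le k_0}(1+\nu_k)^{-t}v_kv_k^\top+\mathbf E_t,\qquad\|\mathbf E_t\|\le CKm\{1+1/(16m)\}^{-t},\tag{5}$$

*and the following hold.*

*(a) $\kappa_k\le\nu_k\le\kappa_k+m\nu_k^2$ for $k\le k_0$, and $\kappa_k\ge1/(20m)$ for $k>k_0$.*

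*(b) The Gram matrix of $v_1,\ldots,v_k$ is within $\frac83m\nu_k\le\frac13$ of the identity in operator norm. Moreover, $\sum_{k\le r}v_kv_k^\top=\Pi$.*

*Proof.* Let $h_k(\nu)$ be the $k$th smallest eigenvalue of $\mathbf S+\nu^2\mathbf M$. On $[0,1/(8m)]$, the function $\nu-h_k(\nu)$ increases with slope at least $3/4$. The set where its absolute value is below $u$ therefore has length at most $8u/3$. There are $Kr$ such functions, so we can choose $\nu_*\in[1/(16m),1/(8m)]$ with

$$\|P(-\nu_*)^{-1}\|\le CKm.$$

Let $\nu_k$, $k\le k_0$, be the zeros of these functions in $[0,\nu_*)$. Since $\kappa_k\le h_k(\nu)\le\kappa_k+m\nu^2$, part (a) follows.

In the disc $|z|\le1+\nu_*$, the variable $\omega=1-z$ satisfies $\operatorname{Re}\omega\ge-\nu_*$. For a complex unit vector $v$,

$$\operatorname{Im}v^*P(\omega)v=\operatorname{Im}\omega\,(1+2v^*\mathbf Mv\operatorname{Re}\omega).$$

Hence $\|P(\omega)^{-1}\|\le4/(3|\operatorname{Im}\omega|)$. If $\operatorname{Re}\omega\ge0$ and $\omega\ne0$, then also $\operatorname{Re}\{v^*P(\omega)v/\omega\}\ge1$, so $\|P(\omega)^{-1}\|\le1/|\omega|$. The only poles in the disc are therefore at $\omega=-\nu_k$, and they are simple.

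Choose a basis of each $\ker P(-\nu_k)$ that is orthonormal for the positive definite matrix $P'(-\nu_k)=\mathbf I-2\nu_k\mathbf M$. Comparing coefficients in $PP^{-1}=\mathbf I$ shows that the residue at this pole is the sum of $vv^\top$ over the basis. These basis vectors are the $v_k$.

On the circle $|z|=1+\nu_*$, we claim that $\|P(\omega)^{-1}\|\le CKm$. The two bounds above give this unless $|\omega+\nu_*|\le c/(Km)$. In that remaining case it follows by a Neumann series around $P(-\nu_*)$. Cauchy's formula applied to (4) now proves (5).

Subtracting the equations $v_j^\top P(-\nu_j)v_k=0$ and $v_j^\top P(-\nu_k)v_k=0$, and using the normalization, gives

$$v_j^\top\{\mathbf I-(\nu_j+\nu_k)\mathbf M\}v_k=1_{\{j=k\}}.$$

For $V=(v_1,\ldots,v_k)$, this implies $\|V^\top V-\mathbf I\|\le2m\nu_k\|V\|^2\le\|V\|^2/4$. Thus $\|V\|^2\le4/3$, and (b) follows. ∎

Fix $t_0=C_0m\log K$, with $C_0$ so large that $\sum_{j\ge t_0/2-1}\|\mathbf E_j\|\le K^{-2}$. Put

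$$H_t=\sum_{r<k\le k_0}(1+\nu_k)^{-t},\qquad\Gamma=\sum_{j\ge1}\|\mathbf G_j\|.$$

**Lemma A.3.** *We have $1\le\Gamma\le CR\log K$. For $t\ge t_0$,*

$$\|\mathbf F_t-\Pi\|_1\le\tfrac43H_t+r/K,\qquad\sum_{j\ge t/2}\|\mathbf G_j\|_F\le C(1+H_t^{1/2})\log K.\tag{6}$$

*Proof.* The first bound in (6) follows from (5). Also by (5),

$$\mathbf G_j=-\sum_{r<k\le k_0}\nu_k(1+\nu_k)^{-j}v_kv_k^\top+\mathbf E_j-\mathbf E_{j-1},\qquad j\ge2.$$

Let $p_j=\max_{k>r}\nu_k(1+\nu_k)^{-j}$. Then $p_j\le\min(1,1/j)$. For $j\ge1+1/\nu_{r+1}$, the maximum is attained at $k=r+1$. Since $\nu_{r+1}\ge cK^{-4}$, we obtain $\sum_{j\ge0}p_j\le C\log K$.

The terms $j\le t_0$ contribute at most $t_0/(1+d_0)\le CR\log K$ to $\Gamma$, by Lemma A.1. The remaining terms contribute at most $C\log K$. The bound $\Gamma\ge1$ holds because $\sum_j\mathbf G_j=\Pi$.

For $j\ge t/2$, the sum over $k$ in $\mathbf G_j$ has Frobenius norm at most $\frac43H_t^{1/2}p_{\lfloor j-t/2\rfloor}$. Summing over $j$ proves the second bound in (6). ∎

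The next lemma is an elementary relative of the noncentral limit theorem of Nourdin and Peccati (2009).

**Lemma A.4.** *Let $U_n=\sum_jb_{nj}\xi_j^2$ be finite sums, with independent standard normal $\xi_j$. Then $U_n\overset d\to\chi_r^2$ if and only if $\sum_jb_{nj}^p\to r$ for $p=1,\ldots,4$. In that case, the $\ell_2$ distance from $(b_{nj})_j$ to the set of zero–one vectors with exactly $r$ ones tends to zero.*

*Proof.* All $L^p$ norms, $p\ge2$, of a quadratic polynomial in Gaussian variables are comparable to its $L^2$ norm. Tightness and the Paley–Zygmund inequality therefore bound every moment of $U_n$. So convergence in law implies convergence of the cumulants $2^{p-1}(p-1)!\sum_jb_{nj}^p$.

Conversely, the four limits give $\sum_jb_{nj}^2(1-b_{nj})^2\to0$ and $\sum_jb_{nj}^2\to r$, which prove the last assertion. After removal of the $r$ coefficients near one, the rest of $U_n$ has mean and variance tending to zero. ∎

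### A.2. Proof of Theorem 2.1

In this proof, $\lesssim$ hides constants and fixed powers of $\log n$. Put

$$\tilde g_{ij}=\Sigma^{-1/2}g_{ij},\qquad Z_i^\circ=n^{-1/2}\sum_j\tilde g_{ij},\qquad f_i(x)=\tfrac12\ell_i(n^{-1/2}\Sigma^{-1/2}x).$$

By Bonis (2020, Theorem 1), a normalized sum of $n$ independent copies of a centred isotropic vector with finite fourth moment is within $Cn^{-1/2}$ of the standard normal law in quadratic Wasserstein distance. Coupling independently at each node, we write $Z^\circ=Z+\zeta$, with $Z$ standard normal and $\mathrm E\|\zeta\|^2\le CK/n$.

*Step 1: a good event.* With probability tending to one,

$$\|Z\|\le\sqrt K\log n,\quad\|\Pi Z\|\le\log n,\quad\|\zeta\|\le\sqrt{K/n}\log n,\quad\max_i\sum_j\|(\mathbf G_jZ)_i\|\le\Gamma\log n.\tag{7}$$

The last bound holds because each sum has sub-Gaussian norm at most $C\Gamma$.

The following also hold with probability tending to one:

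- $\max_{i,j}\|\tilde g_{ij}\|\le n^{1/4}$, by the eighth moment and $K=o(n)$;
- $\max_in^{-1}\sum_j\|\tilde g_{ij}\|^3\le C$, by Chebyshev's inequality;
- $\max_i\|\nabla^2f_i(0)-\mathbf I\|\le Cn^{-1/2}\log n$, by Bernstein's inequality after truncation at $n^{1/4}$.

Let $\mathcal B$ be the ball of radius $2\Gamma\log n=o(n^{1/4})$ in $\mathbb R^r$. On these events,

$$\max_i\sup_{x\in\mathcal B}\|\nabla^2f_i(x)-\mathbf I\|\le h:=\Gamma n^{-1/2}\log^2n.\tag{8}$$

We work on the intersection of all the events above.

*Step 2: an auxiliary recursion.* Put $x_{t,i}=\sqrt n\,\Sigma^{1/2}\lambda_i^t$ and $\psi_i(x)=\nabla f_i(x)+Z_i^\circ-x$. Then $\psi_i(0)=0$ and $\|\psi_i'\|\le h$ on $\mathcal B$. As long as the projection in (1) is inactive,

$$y^t=\bar\rho\,\mathbf A\Big(\Lambda^t+\sum_{s\le t}\Lambda^s\Big),\tag{9}$$

and (1) becomes

$$x_t+\mathbf M(x_t-x_{t-1})+\mathbf S\sum_{s\le t}x_s=Z+\zeta+e_t.\tag{10}$$

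Here $e_t=-\psi(x_t)$ for PCM, and $e_t=-\psi(x_{t-1})-\psi'(x_{t-1})(x_t-x_{t-1})$ for MAOM.

For now, define $x_t$ by (10), with the arguments of $\psi_i$ and $\psi_i'$ projected onto $\mathcal B$. Each step has a unique solution by contraction, since $h<1$. Moreover,

$$\|e_t\|\le2h(\|x_t\|+\|x_{t-1}\|).$$

By linearity,

$$x_t=u_t+\mathbf F_t\zeta+\sum_{s\le t}\mathbf G_{t-s+1}e_s,\qquad u_t=\mathbf F_tZ.\tag{11}$$

Since $h\Gamma\to0$, taking maxima over time in (11) gives

$$\sup_t\|x_t\|\lesssim\Gamma\sqrt K,\qquad\sup_t\|x_t-u_t\|\lesssim\Gamma^3\sqrt{K/n}.\tag{12}$$

The last quantity tends to zero at a polynomial rate. By (7), every $x_{t,i}$ lies in $\mathcal B$.

Next, the vector $y^t$ in (9) lies in the range of $\mathbf A$. Hence (10) and (12) give

$$\|y^t\|\le\mu_2^{-1/2}\|\mathbf A^\top y^t\|\lesssim K\sqrt n\,m\Gamma\sqrt K\lesssim RK^{7/2}\sqrt n.$$

By Assumption 4, this bound is $o(N^2)$, including the logarithmic factors. Neither projection is therefore ever active. The update in (1) is unique, so the auxiliary sequence is the actual sequence of iterates.

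*Step 3: the statistics.* By (8), $Q_t=\|x_t\|^2\{1+O(h)\}$. Together with (12), this proves the second inequality in (3). Also by (8),

$$W_t=2(Z+\zeta)^\top x_t-\|x_t\|^2+O(h\|x_t\|^2).$$

Put $Y_t=1+\sum_{j\ge t/2}\|\mathbf G_jZ\|$. Since $u_s=\Pi Z-\sum_{j>s}\mathbf G_jZ$, we have $\|u_s\|+\|x_s\|\lesssim Y_t$ for $s\ge t/2-1$. It follows from (7) and (12) that

$$|W_t-Z^\top\mathbf B_tZ-2Z^\top(x_t-u_t)|\lesssim\Gamma^3\sqrt{K/n}\;Y_t.$$

For the remaining term, the symmetry of the matrices in (11) gives

$$Z^\top(x_t-u_t)=u_t^\top\zeta+\sum_{s\le t}(\mathbf G_{t-s+1}Z)^\top e_s.$$

The first term is $\lesssim\sqrt{K/n}\,Y_t$. For $s\le t/2$, use $\|e_s\|\lesssim h\Gamma\sqrt K$ and $\sum_{j\ge t/2}\|\mathbf G_jZ\|\le Y_t$. For $s>t/2$, use $\|e_s\|\lesssim hY_t$ and $\sum_j\|\mathbf G_jZ\|\lesssim\Gamma\sqrt K$. Both parts of the sum are $\lesssim h\Gamma\sqrt K\,Y_t$. Since $\Gamma\lesssim R$, this proves (3).

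Finally, $Y_t\lesssim R\sqrt K$, so the error in $W_t$ is $\lesssim R^4K/\sqrt n$ uniformly in $t$. This tends to zero under Assumption 4′. Lemma A.4 then gives the trace criterion. ∎

### A.3. Proof of Theorem 2.2

Call $k$ *slow* if $t\kappa_k\le3\log K$. For large $n$, every slow index satisfies $k\le k_0$, by Lemma A.2(a). The other indices contribute $O(1/K)$ to each of $\Theta_t$ and $H_t$.

For slow indices, $\nu_k\le\frac87\kappa_k$. Hence, uniformly,

$$|t\log(1+\nu_k)-t\kappa_k|\le Ctm\kappa_k^2\le Cm\log^2K/t\to0.$$

By Lemma A.2(b), the Gram matrix of the slow vectors $v_k$ tends to the identity in operator norm.

Let $\tilde{\mathbf F}$ be the part of the sum in (5) over slow indices. Then $\|\mathbf F_t-\tilde{\mathbf F}\|_1\to0$. By the min–max principle, the nonzero eigenvalues of $\tilde{\mathbf F}$ are $w_k\{1+o(1)\}$, uniformly over slow $k$. Let $\xi_k$ be the coordinates of $Z$ in an orthonormal eigenbasis of $\tilde{\mathbf F}$. Bounding the expected absolute error shows that $Z^\top\mathbf B_tZ$ and $\|\mathbf F_tZ\|^2$ have the two stated expansions.

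By (6), the first error in (3) is $o_p(1+H_t^{1/2})=o_p(1+\Theta_t)$. The second bound in (3) transfers the expansion of $\|\mathbf F_tZ\|^2$ to $Q_t$.

The excess $X=\sum_{k>r}(2w_k-w_k^2)\xi_k^2$ is nonnegative and independent of $\sum_{k\le r}\xi_k^2$. It satisfies

$$\Theta_t\le\mathrm EX\le2\Theta_t,\qquad\operatorname{Var}X\le2\,\mathrm EX,\qquad\mathrm EX^2\le3(\mathrm EX)^2.$$

If $\Theta_t\to0$, then $X\to0$ in probability. If $\Theta_t\to\infty$, then $X/\mathrm EX\to1$ in probability, so $W_t\to\infty$. If $\Theta_t$ is bounded away from zero and infinity, the Paley–Zygmund inequality gives $\Pr(X\ge\Theta_t/2)\ge1/12$, so the size is inflated by a positive amount. Passing to subsequences completes the proof for $W_t$. The argument for $Q_t$ is the same. ∎

### A.4. Proof of Theorem 3.1

(a) We have

$$H_t\le\sum_{k>r}e^{-t\kappa_k/2}\le r\sum_{k\ge2}k^{-ct\sigma/\tau}.$$

For $t\ge C_\epsilon(\tau/\sigma+m\log K)$, the right side is as small as we wish. By (6), so is

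$$\mathrm E|Z^\top(\mathbf B_t-\Pi)Z|\le\|\mathbf B_t-\Pi\|_1.$$

By (3) and (6), $W_t-Z^\top\mathbf B_tZ\to0$ in probability, uniformly over such $t$. Since $Z^\top\Pi Z\sim\chi_r^2$, part (a) follows.

(b) Write $T=T_\epsilon$. By Theorem 2.1, for large $n$ and all $t\ge T$, the law of $Z^\top\mathbf B_tZ$ is within $2\epsilon_0$ of $\chi_r^2$ in Kolmogorov distance.

Put $\gamma_0=1/\{4(r+1)\}$. By Lemma A.4, we may choose $\epsilon_0$ so that the eigenvalue vector of $\mathbf B_t$ is within $\ell_2$ distance $\gamma_0^2$ of a zero–one vector with $r$ ones. An eigenvalue $f$ of $\mathbf F_t$ corresponds to the eigenvalue $b=1-(1-f)^2$ of $\mathbf B_t$. Thus $r$ eigenvalues of $\mathbf F_t$ are within $\gamma_0$ of $1$, and every other one is within $|b|$ of $\{0,2\}$.

The largest eigenvalue of $\mathbf F_t$ changes by at most $1/2$ per step, by Lemma A.1(a), and it tends to $1$ as $t\to\infty$. It is therefore never near $2$ for $t\ge T$. We conclude that

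$$\|\mathbf F_t-\mathbf P_t\|_F\le\frac1{4\sqrt{r+1}},\qquad t\ge T,\tag{13}$$

where $\mathbf P_t$ projects onto the $r$ leading eigenvectors of $\mathbf F_t$.

In particular, $3/4\le\|\mathbf F_T\|\le T/(1+d_0)$, so $T\ge cm/R$. Put $J=\lceil16(r+1)m\rceil$. Then $T+J\le CRT$.

Let $v$ be a unit eigenvector of $\mathbf S$ with eigenvalue $\kappa$. Take the quadratic form of (2) at $v$ and average over $T<t\le T+J$. The term with $\mathbf M$ telescopes, and Lemma A.1(b) bounds the term with $\mathbf S$. This gives

$$\frac1J\sum_{t=T+1}^{T+J}v^\top\mathbf F_tv\ge1-\frac{4m}J-\kappa(T+J).$$

Sum this over the first $r+1$ eigenvectors of $\mathbf S$. By (13), the left side is at most $r+1/4$. Hence $\kappa_{r+1}(T+J)\ge1/2$. Since $\kappa_{r+1}\le C\sigma\mu_2$, we get $T\ge c/(R\sigma\mu_2)$.

Summing over the first $r$ eigenvectors instead shows that $\operatorname{tr}(\Pi\mathbf F_t)\ge1/2$ for some $T<t\le T+J$. Every block of $\Pi$ equals $\mathbf I_r/K$. By Lemma A.1(c), $\mathbf F_t$ has at most $K\Delta^t$ nonzero blocks. Therefore

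$$1/2\le\|\mathbf F_t\|_F\,(r\Delta^t/K)^{1/2}\le C(\Delta^t/K)^{1/2}.$$

This gives $T+J\ge c\log K/\log\Delta$, which completes (b).

(c) Let $k$ attain the maximum in the definition of $\tau$, and take $t=\lceil c\tau/\sigma\rceil$ with $c$ small. We have $\kappa_{rk}\le C\sigma\log k/\tau$. If the constant in the hypothesis is large, then $t\ge t_0$, $rk\le k_0$, and $(1+\nu_j)^{-t}\ge k^{-1/4}$ for all $j\le rk$.

By Lemma A.2, the $rk$ largest eigenvalues of $\mathbf F_t$ are at least $\frac23k^{-1/4}-K^{-2}\ge\frac12k^{-1/4}$. Those after the first $r$ have a sum of squares of at least $(k-1)/(4\sqrt k)>1/6$. So (13) fails at $t$, and $T>t$. ∎

### A.5. Proof of Corollary 3.2

Since $\tau\ge\log K/(2\Delta)$, both $\log K$ and $\sigma_*\Delta\log K$ are $O(\tau/\sigma_*)$. Part (a) follows from Theorem 3.1(a) and (c).

In (b), either $\sigma\le c\sigma_*$ or $\tau\asymp\log K$. In the first case use part (a). In the second use Theorem 3.1(a) and (b).

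For (c), the largest branch at a centroid of the tree has between $(K-1)/\Delta$ and $K/2$ nodes, and it is attached by one edge. Its centred indicator shows that $\mu_2\le2\Delta/(K-1)$. Now apply Theorem 3.1(b).

In (d), we have $\delta\asymp\Delta\asymp K$ and $\tau\asymp K^{-1}\log K$. Apply Theorem 3.1(a) and (b). ∎

### A.6. Proof of Theorem 3.3

Assume first that $q/\log q\le d\le q\log q$ and $q\le t\le q\log^3q$. We write $\mathcal P$ for a constant times a fixed power of $\log q$, which may change from line to line. Put $c_0=8^{-1/2}$.

*Step 1: the modes.* The eigenvectors are indexed by $\xi\in(2\pi/q)\mathbb Z^2\cap(-\pi,\pi]^2$. The corresponding eigenvalue $\kappa$ of $\mathbf S$ satisfies

$$\kappa/d=c_0^2(4-2\cos\xi_1-2\cos\xi_2)\{1+O(1/d)\}.$$

Put $d'=d-\kappa$. By (4), the eigenvalue of $\mathbf F_t$ is

$$a_t(\xi)=\frac{z_+^t-z_-^t}{(1+d)(z_+-z_-)},\qquad z_\pm=\frac{1+2d'\pm\sqrt{1-4d'\kappa}}{2(1+d)},\tag{14}$$

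interpreted by continuity at a double root. When $4d'\kappa>1$, this becomes

$$a_t(\xi)=\frac{2\sin(t\phi)}{\sqrt{4d'\kappa-1}}\Big(\frac{d'}{1+d}\Big)^{t/2},\qquad\tan\phi=\frac{\sqrt{4d'\kappa-1}}{1+2d'}.\tag{15}$$

We divide the modes into three classes.

*Low modes* have $d\kappa<1$. There are $O(\log^2q)$ of them, and each satisfies $|a_t|\le t/d$ by Lemma A.1.

*High modes* have $\|\xi\|>q^{-1/2}\log q$. If the roots are complex, then $|z_\pm|^2\le1-\kappa/d$. If they are real, then $d'\le1$ and $|z_\pm|\le3/d$. Since $|a_t|\le t\max|z_\pm|^{t-1}$, the high modes contribute at most $\exp(-c\log^2q)$ in total.

*Middle modes* are the remaining ones. Put $\varepsilon(\xi)=\|\xi\|^2+(d\|\xi\|)^{-2}$, which is at least $2/d$. Taylor expansion in (15) gives

$$\phi=c_0\|\xi\|\{1+O(\varepsilon)\},\qquad\frac2{\sqrt{4d'\kappa-1}}=\frac{1+O(\varepsilon)}{dc_0\|\xi\|},$$

$$\frac t2\log\frac{d'}{1+d}=-\frac t{2d}-\frac{tc_0^2\|\xi\|^2}2+O(t\|\xi\|^2\varepsilon).$$

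The last error is $o(1)$, and $t\|\xi\|\ge1$. Hence

$$a_t(\xi)=e^{-t/(2d)}\Big\{\frac{\sin(c_0t\|\xi\|)}{dc_0\|\xi\|}\,e^{-tc_0^2\|\xi\|^2/2}+O\Big(\frac td\,\varepsilon(\xi)\Big)\Big\}.$$

There are $O(q\log^2q)$ middle modes, and $\sum_{\xi\ne0}\|\xi\|^{-2}=O(q^2\log q)$. So the sum of $\varepsilon(\xi)$ over the middle modes is at most $\mathcal P$. Define

$$\Xi_t=\frac1d\sum_{\xi\in(2\pi/q)\mathbb Z^2}\frac{\sin(c_0t\|\xi\|)}{c_0\|\xi\|}\,e^{-tc_0^2\|\xi\|^2/2}.$$

The low and high frequencies contribute $O(\mathcal P)$ to $\Xi_t$. We have shown that

$$\sum_{\xi\text{ not low}}a_t(\xi)=e^{-t/(2d)}\{\Xi_t+O(\mathcal P)\}+o(1),\qquad\sum_{\xi\text{ not low}}a_t(\xi)^2\le e^{-t/d}\mathcal P+o(1).\tag{16}$$

*Step 2: the wave trace.* The function $\sin(c_0t\|\xi\|)/(c_0\|\xi\|)$ is the Fourier transform of the planar wave kernel

$$k(x)=\frac{1\{\|x\|<c_0t\}}{2\pi c_0\,(c_0^2t^2-\|x\|^2)^{1/2}}.$$

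Let $X\sim N(0,w^2\mathbf I_2)$ with $w=c_0\sqrt t$. Poisson summation gives

$$\Xi_t=\frac{q^2}d\sum_{v\in q\mathbb Z^2}\mathrm E\,k(v+X).$$

Every term is nonnegative. The terms with $\|v\|>c_0t+q$ are negligible, and at most $\mathcal P$ terms remain. On its support, $k(x)\asymp\{t(c_0t-\|x\|)\}^{-1/2}$. We need three estimates.

- The density of $\|v+X\|$ is at most $C/w$. Hence $\mathrm E\,k(v+X)\le C(tw)^{-1/2}\le Ct^{-3/4}$ for every $v$.
- If $|\|v\|-c_0t|\le1$, then $c_0t-\|v+X\|\in[w,2w]$ with probability at least $c$. Hence $\mathrm E\,k(v+X)\ge ct^{-3/4}$.
- If $|\|v\|-c_0t|\ge cq/\log^3q$, then $k(v+X)\le\mathcal P/q$ whenever $\|X\|\le cq/(2\log^3q)$. The complementary event contributes at most $t\exp(-q/\mathcal P)$, because $\int k=t$. Hence $\mathrm E\,k(v+X)\le\mathcal P/q$.

It follows that

$$0\le\Xi_t\le q^{1/4}\mathcal P\quad\text{always},\qquad\Xi_t\ge q^{1/4}/\mathcal P\quad\text{at echo times},\tag{17}$$

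and that $\Xi_t\le\mathcal P$ when $t$ is at distance at least $q/\log^3q$ from every echo time.

*Step 3: conclusions.* In (a), $e^{-t/(2d)}\ge q^{-1/4+\gamma/2}$. By (16) and (17), $\operatorname{tr}\mathbf F_t\ge q^{\gamma/2}/\mathcal P$ and $\operatorname{tr}\mathbf F_t^2\le\mathcal P$. Thus $Z^\top\mathbf B_tZ$ has mean at least $q^{\gamma/2}/\mathcal P$ and variance at most $\mathcal P$. Theorem 2.1 proves (a).

In (b), $d\kappa\ge\pi^2/2-o(1)$ for all $\xi\ne0$, so the only low mode is $\xi=0$. Its eigenvalue is $a_t(0)=1-\{d/(1+d)\}^t\to1$. If $C$ is large, then $e^{-t/(2d)}\mathcal P\to0$. So $\|\mathbf F_t-\Pi\|_F\to0$ by (16), which proves the claim for $Q_t$.

Under either of the two conditions stated for $W_t$, Step 2 also gives $e^{-t/(2d)}\Xi_t\to0$. Then $\operatorname{tr}\mathbf F_t\to1$, and Theorem 2.1 proves the claim for $W_t$. For $t>q\log^3q$, both claims follow from (6), since $t\ge t_0$ and $H_t\to0$. Successive echo times are at most $\sqrt8\,q+1$ apart. Together with (a), this yields $T_\epsilon\sim\frac12d\log q$.

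For (c), note that $d\asymp\sigma$, $\mu_2\asymp q^{-2}$ and $\tau\asymp q^2$. The upper bound is Corollary 3.2(a). If $d\le q/\sqrt{\log q}$ or $d\ge q\log q$, then Theorem 3.1(b) gives $T_\epsilon\ge cq\sqrt{\log q}$. Otherwise there is an echo time in $[\frac18d\log q,\frac14d\log q]$, and part (a) gives $T_\epsilon\ge\frac18d\log q\ge\frac18q\sqrt{\log q}$. ∎
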